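# LOCAL CONVERGENCE OF THE TWO-STEP GAUSS-NEWTON-WERNER METHOD, UNIFORMLY IN ONE SMALL SINGULAR VALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence balls of the two-step Gauss-Newton-Werner-type method (TGNWTM) for nonlinear least squares shrink to a point with the smallest singular value $\sigma$ of the Jacobian at the solution. We assume uniform smoothness, that the other singular values and a projected second derivative $b$ stay away from zero, and that the residual norm $\alpha$ satisfies $\alpha\|b\|\le a\sigma^2$ with $a<1$. For all small $\sigma\ge0$ we prove convergence from a truncated cone of starting pairs. Its length, its aperture and the constants in the error bounds do not depend on $\sigma$. In small balls of radius much larger than $\sigma$, asymptotically at least half of all starting pairs lead to the solution. Neither this fraction nor the residual threshold $1$ can be increased. For zero residual, the cone theorem also covers Jacobians of any rank deficiency under a second-order regularity condition.

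**MSC.** 65H10, 65K05, 49M15.

**Keywords.** Gauss-Newton method, Werner's method, local convergence, least squares problem, nearly singular Jacobian.

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^j$ be open and convex, let $i\ge j$, and let $F:\Omega\to\mathbb R^i$ be continuously differentiable. We consider a solution $p$ of

$$\min_{x\in\Omega}\ \tfrac12F(x)^TF(x).\tag{1.1}$$

Starting from $x_0,y_0\in\Omega$, TGNWTM computes

$$z_n=\frac{x_n+y_n}2,\qquad x_{n+1}=x_n-A_nF(x_n),\qquad y_{n+1}=x_{n+1}-A_nF(x_{n+1}),\tag{1.2}$$

where $A_n=[F'(z_n)^TF'(z_n)]^{-1}F'(z_n)^T$. For $i=j$ this is the method of order $1+\sqrt2$ studied by Werner [13]; see also [5].

Iakymchuk, Shakhno and Yarmola [7] proved local convergence of (1.2) under Wang's average Lipschitz conditions [11] on $F'$ and $F''$. Argyros and George [1, Theorem 2.5] enlarged their ball by means of a center-Lipschitz condition. Both results need $F'(p)$ to have full rank. For fixed Lipschitz functions, both radii tend to zero with the smallest singular value $\sigma$ of $F'(p)$.

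Even an optimal radius, of the kind sought for the one-step method in [3], would have this defect. For $F(x)=\sigma x+x^2/2$, the method breaks down at distance $\sigma$ from $p=0$.

We therefore change the shape of the region. Suppose that only one singular value is small, that a projected second derivative $b$ in its direction is nonzero, and that $\|F(p)\|\,\|b\|\le a\sigma^2$ with $a<1$. The precise hypotheses are the conditions $(\mathcal H)$ below. We obtain the following improvements over [1, 7].

(a) The method converges from a truncated cone of starting pairs whose size is independent of $\sigma$, for all small $\sigma\ge0$. The threshold $1$ for $a$ cannot be increased.

(b) The error bounds are uniform in $\sigma$. Until the error is of order $\sigma$, it is comparable to $\lambda^n$ times the initial error, where $\lambda=0.4301\ldots$.

(c) In a ball of radius $r$ about $p$, the proportion of successful starting pairs is at least $\frac12-o(1)$ as $r\to0$ and $\sigma/r\to0$. The constant $\frac12$ is sharp. For $\sigma=0$ the proportion tends to $1$.

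For zero residual, (a) and (b) also hold when $F'(p)$ has a kernel of any dimension, under a second-order regularity condition. We retain the whole ball of [1] as well, using only its center-Lipschitz condition. The size of the cone comes partly from a compactness argument, and we give no numerical value for it.

Cones and starlike domains of convergence at singular roots, with ratio $\frac12$, go back to Reddien [9] and Griewank [6] for Newton's method. See [4] for Gauss-Newton and related methods. The idea of expanding the convergence domain at a *nearly* singular root is due to Decker and Kelley [2], for Newton's method on equations. We borrow from this literature the splitting along the kernel and the regularity condition. Liang and Ling [8] proved local convergence of the square version of (1.2) in a singular case arising in transport theory.

The main new step here is the passage through distances of order $\sigma$ for an overdetermined problem with nonzero residual. There the iterates can overshoot $p$ and leave the cone before any ball theorem applies.

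Section 2 contains the convergence results. Section 3 compares them with [1] and gives the examples showing sharpness.

## 2. LOCAL CONVERGENCE ANALYSIS

All norms are Euclidean or induced by Euclidean norms. The open ball is $U(p,r)$ and its closure is $\bar U(p,r)$. For injective $A$ we write $A^\dagger=(A^TA)^{-1}A^T$. Throughout, $\bar U(p,R)\subset\Omega$ and $F'(p)^TF(p)=0$. Put

$$\alpha=\|F(p)\|,\qquad s_n=\max\{\|x_n-p\|,\|y_n-p\|\},$$

and $\beta=\|F'(p)^\dagger\|$ when $F'(p)$ is injective.

In the lemmas and in all proofs we take $p=0$. If $F'(z)$ is injective, let

$$T_z(u)=u-F'(z)^\dagger F(u)=F'(z)^\dagger\Big(\int_0^1\big(F'(z)-F'(\theta u)\big)u\,d\theta-F(0)\Big).\tag{2.1}$$

Then $x_{n+1}=T_{z_n}(x_n)$ and $y_{n+1}=T_{z_n}(x_{n+1})$.

**Lemma 2.1** ([10, 12]). *Let $A$ be injective, $A_1=A+E$ and $\|A^\dagger\|\|E\|<1$. Then $A_1$ is injective, and*

$$\|A_1^\dagger\|\le\frac{\|A^\dagger\|}{1-\|A^\dagger\|\|E\|},\quad \|A_1^\dagger-A^\dagger\|\le\sqrt2\|A^\dagger\|\|A_1^\dagger\|\|E\|,\quad\|A_1A_1^\dagger-AA^\dagger\|\le\|A^\dagger\|\|E\|.$$

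**Definition 1** ([1, 11]). Let $L_0$ be positive and non-decreasing, and put $\omega(t)=\int_0^tL_0(u)\,du$. The *center-Lipschitz condition with $L_0$ average* means that $\|F'(x)-F'(p)\|\le\omega(\|x-p\|)$ on $\bar U(p,R)$.

We first record a ball estimate of a standard type.

**Proposition 2.2.** *Let $F'(p)$ be injective and let the condition of Definition 1 hold. Put*

$$\gamma_0(s)=\frac{\beta s\omega(s)+\beta\int_0^s\omega(u)\,du+\alpha\beta^2\omega(s)}{s\,(1-\beta\omega(s))}.$$

*If $0<s\le R$, $\beta\omega(s)<1$, $\gamma_0(s)<1$ and $s_0\le s$, then TGNWTM is well defined and $s_{n+1}\le\gamma_0(s)s_n$ for all $n$.*

*Proof.* Let $\|z\|,\|u\|\le r$ with $0<r\le s$. Lemma 2.1 gives $\|F'(z)^\dagger\|\le\beta/(1-\beta\omega(r))$. The integral in (2.1) has norm at most $r\omega(r)+\int_0^r\omega$. Since $F(0)$ is orthogonal to the range of $F'(0)$, its projection on the range of $F'(z)$ has norm at most $\alpha\beta\omega(r)$, again by Lemma 2.1. Hence $\|T_z(u)\|\le\gamma_0(r)r$.

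The function $\gamma_0$ is non-decreasing, because $\omega(r)/r$ is. Apply the bound to both substeps, with $r=s_n$. $\square$

Now fix positive numbers $R,L,M,\beta_1,b_0$ and a number $a\in[0,1)$. We call these six numbers *the data*. The main results use the following conditions $(\mathcal H)$.

$(\mathcal H_1)$ There is a symmetric bilinear map $B$, namely $F''(p)$, with $\|B\|\le L$ and
$$\|F'(p+u)-F'(p)-B[u,\cdot]\|\le M\|u\|^2\qquad(\|u\|\le R).$$

$(\mathcal H_2)$ A subspace $N$ is spanned by right singular vectors of $F'(p)$, and $\|F'(p)w\|\ge\|w\|/\beta_1$ for $w\in N^\perp$. With $\Sigma=F'(p)|_N$ and $\sigma=\|\Sigma\|$, either $\dim N=1$ or $\sigma=0$.

$(\mathcal H_3)$ Let $\Pi$ be the orthogonal projector onto $(F'(p)N^\perp)^\perp$. There is a unit vector $v\in N$ such that
$$\|\Pi B[v,w]\|\ge b_0\|w\|\qquad(w\in N).$$
We put $b=\Pi B[v,v]$ and choose the sign of $v$ so that $\langle\Sigma v,b\rangle\ge0$.

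$(\mathcal H_4)$ $\alpha\|b\|\le a\sigma^2$.

For $\dim N=1$, condition $(\mathcal H_3)$ just says $\|b\|\ge b_0$. For $\sigma=0$, condition $(\mathcal H_4)$ says $\alpha=0$. In all cases

$$\Pi\Sigma=\Sigma,\qquad\Pi F(p)=F(p),\qquad\Sigma^TF(p)=0,\qquad\alpha\le\sigma^2/b_0.\tag{2.2}$$

**Definition 2.** For $\delta>0$, let $V(\delta)$ be the set of pairs $(x,y)$ such that, for some $t\in(0,\delta]$ and $m\in[\frac23,\frac43]$,

$$\|x-p-mtv\|\le\delta t,\qquad\|y-p-(2-m)tv\|\le\delta t.$$

Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on the data. In particular, they do not depend on $\sigma$. We write $u=u^N+u^\perp$ for the splitting along $N\oplus N^\perp$. With $p=0$, define

$$S(z)=\Sigma+\Pi B[z,\cdot]|_N,\qquad\Phi(z,u)=S(z)^\dagger\big(B[z-\tfrac u2,u]-F(0)\big)\in N.$$

The next lemma replaces $T_z$ by this model.

**Lemma 2.3.** *Assume $(\mathcal H)$ and let $\kappa>0$. There is $\delta_\kappa>0$ with the following property. Let $d>0$ and $\Delta=\sigma+d\le\delta_\kappa$. Let $z,u,z',u'$ have norm at most $d$, and suppose that*

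$$\|z-z'\|,\ \|u-u'\|\le\varepsilon\le\delta_\kappa\Delta,\qquad\|S(z')w\|\ge\kappa\Delta\|w\|\quad(w\in N).$$

*Then $F'(z)$ is injective, and*

$$T_z(u)=\Phi(z',u')+O(\varepsilon+\Delta d),\qquad T_z(u)^\perp=O(\Delta d).$$

*Here $\delta_\kappa$ and the constants depend only on $\kappa$ and the data.*

*Proof.* Write $S=S(z)$ and $g_0=B[z-\frac u2,u]-F(0)$. By (2.2), $g_0=O(\Delta^2)$. Since $\|S-S(z')\|\le L\varepsilon$, Lemma 2.1 gives, for small $\delta_\kappa$,

$$S^\dagger=O(1/\Delta),\qquad S^\dagger-S(z')^\dagger=O(\varepsilon/\Delta^2).$$

Replacing $(z,u)$ by $(z',u')$ changes $g_0$ by $O(d\varepsilon)$. Hence $\Phi(z,u)=\Phi(z',u')+O(\varepsilon)$. Also $S^TF(0)=O(\alpha d)$ by (2.2), so $S^\dagger F(0)=O(\alpha d/\Delta^2)=O(d)$. Thus $\Phi(z,u)=O(d)$.

Let $J_1$ and $J_2$ be the restrictions of $F'(z)$ to $N^\perp$ and $N$. (If $N^\perp=\{0\}$, omit the terms with $J_1$.) By Lemma 2.1, $J_1$ is injective, $J_1^\dagger=O(1)$, and

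$$\Pi_z:=I-J_1J_1^\dagger=\Pi+O(d).$$

Moreover, $J_2=\Sigma+B[z,\cdot]|_N+O(d^2)=O(\Delta)$, so $\tilde S:=\Pi_zJ_2=S+O(\Delta d)$. Therefore $\tilde S$ is injective and $\tilde S^\dagger=S^\dagger+O(d/\Delta)$. Injectivity of $J_1$ and $\tilde S$ implies that of $F'(z)$.

By (2.1) and $(\mathcal H_1)$, we have $T_z(u)=F'(z)^\dagger g$ with

$$g=g_0+O\big((\|z\|^2+\|u\|^2)\|u\|\big).\tag{2.3}$$

Solving this linear least squares problem first over $N^\perp$ and then over $N$ gives

$$T_z(u)^N=\tilde S^\dagger g,\qquad T_z(u)^\perp=J_1^\dagger(g-J_2\tilde S^\dagger g).$$

The first expression equals $\Phi(z,u)+O(\Delta d)$ and is $O(d)$. The second is $O(\Delta d)$, because $g+F(0)=O(d^2)$, $J_2=O(\Delta)$, and $J_1^\dagger F(0)=J_1^\dagger(\Pi-\Pi_z)F(0)=O(\alpha d)$. $\square$

To follow the iterates at distances much larger than $\sigma$, we need some scalar sequences. For a pair in $V(\delta)$, take $m_0=m$ and $t_0=t$ from Definition 2, and set

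$$\hat m_n=m_n-\frac{m_n^2}2,\quad\nu_n=\hat m_n-\frac{\hat m_n^2}4,\quad m_{n+1}=\frac{\hat m_n}{\nu_n}=\frac8{7+(m_n-1)^2},\quad t_{n+1}=\nu_nt_n.$$

Then $\hat m_n\in[\frac49,\frac12]$, $\nu_n\in[\frac{32}{81},\frac7{16}]$ and $m_{n+1}\in[\frac98,\frac87]$. The map $m_n\mapsto m_{n+1}$ has Lipschitz constant at most $\frac19$ on $[\frac23,\frac43]$. So $m_n$ tends geometrically to its fixed point $m_*$, and $\nu_n$ tends geometrically to $\lambda=1-m_*/2$. The fixed point equation becomes

$$\lambda^2=(1-\lambda)^3,\qquad\lambda=0.4301\ldots.\tag{2.4}$$

It follows that $t_n/(\lambda^nt_0)$ converges and stays between two positive absolute constants.

**Lemma 2.4.** *Assume $(\mathcal H)$. There are constants $K\ge1$ and $\delta_0>0$ with the following property. Let $(x_0,y_0)\in V(\delta)$ with $\delta\le\delta_0$. Let $n_0$ be the first index with $t_n<K\sigma$, and $n_0=\infty$ if $\sigma=0$. Then for every integer $n\le n_0$ the iterates are defined, and*

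$$\langle x_n,v\rangle,\ \langle y_n,v\rangle\ge\frac{t_n}2,\qquad s_n\le2t_n,\qquad\|x_n^\perp\|+\|y_n^\perp\|=O(\delta t_n).\tag{2.5}$$

*If $\sigma=0$, then $x_n/t_n$ converges to a nonzero vector of $N$.*

*Proof.* Put

$$Z_n=\frac{z_n}{t_n},\qquad E_n=\frac{x_n-m_nz_n}{t_n},\qquad\varepsilon_n=t_n+\frac{\sigma+\|x_n^\perp\|+\|y_n^\perp\|}{t_n}.$$

Suppose that, for a sufficiently small constant $\delta_1\le\frac1{10}$,

$$\|Z_n-v\|,\ \|E_n\|,\ \varepsilon_n\le\delta_1.\tag{2.6}$$

Write $z=z_n$ and $t=t_n$. By $(\mathcal H_3)$, both $S_0=\Pi B[z^N,\cdot]|_N$ and $S(z^N)=S_0+\Sigma$ have smallest singular value at least $b_0t/2$.

Consider $u=mz+tE$ with $0\le m\le\frac43$, $\|u\|\le2t$ and $u^\perp=O(t\varepsilon_n)$. Apply Lemma 2.3 with $d=2t$, $\kappa=b_0/6$ and $(z',u')=(z^N,u^N)$. Since $S(z^N)^\dagger=S_0^\dagger+O(\sigma/t^2)$ and $\alpha=O(\sigma^2)$, it yields

$$T_z(u)=S_0^\dagger B[z^N-\tfrac12u^N,u^N]+O(t\varepsilon_n),\qquad T_z(u)^\perp=O(t^2).$$

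By symmetry of $B$,

$$B[z^N-\tfrac12u^N,u^N]=B\big[z^N,(m-\tfrac{m^2}2)z^N+(1-m)tE^N\big]-\tfrac{t^2}2B[E^N,E^N].$$

Furthermore, $S_0^\dagger B[z^N,w]=w$ for $w\in N$. Hence

$$T_z(u)=(m-\tfrac{m^2}2)z+(1-m)tE+t\,O(\varepsilon_n+\|E\|^2).$$

Use this first for $u=x_n$ and then for $u=x_{n+1}$. With $r_n=\varepsilon_n+\|E_n\|^2$, we get

$$x_{n+1}=\hat m_nz+(1-m_n)tE_n+O(tr_n),$$
$$z_{n+1}=\nu_nz+(1-\tfrac{\hat m_n}2)(1-m_n)tE_n+O(tr_n).$$

Since $1-m_{n+1}(1-\hat m_n/2)=m_{n+1}-1$, it follows that

$$E_{n+1}=\frac{(m_{n+1}-1)(1-m_n)}{\nu_n}E_n+O(r_n).$$

The coefficient has modulus at most $\frac17\cdot\frac13\cdot\frac{81}{32}<\frac18$. For small $\delta_1$ we conclude that

$$\|E_{n+1}\|\le\tfrac12\|E_n\|+O(\varepsilon_n),\quad Z_{n+1}-Z_n=O(\|E_n\|+\varepsilon_n),\quad\|x_{n+1}^\perp\|+\|y_{n+1}^\perp\|=O(t_{n+1}^2).\tag{2.7}$$

Initially $\|Z_0-v\|\le\delta$, $\|E_0\|\le3\delta$ and $\|x_0^\perp\|+\|y_0^\perp\|\le2\delta t_0$. Since $t_{n+1}\le t_n/2$, we also have

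$$\sum_nt_n\le2\delta,\qquad\sum_{n<n_0}\frac\sigma{t_n}\le\frac2K.$$

So, if (2.6) holds at all indices below $n\le n_0$, summing (2.7) shows that

$$\sum_{k\le n,\ k<n_0}\varepsilon_k,\qquad\sum_{k\le n}\|E_k\|,\qquad\|Z_n-v\|$$

are all $O(\delta+1/K)$. Choose $K$ large and $\delta_0$ small enough to make them at most $\delta_1$. By induction, (2.6) holds for $n<n_0$, and its first two bounds hold for $n\le n_0$.

Now (2.5) follows from $x_n=t_n(m_nZ_n+E_n)$, $y_n=t_n((2-m_n)Z_n-E_n)$ and (2.7). If $\sigma=0$, then $\sum(\varepsilon_n+\|E_n\|)<\infty$. Hence $E_n\to0$, and $Z_n$ converges to a vector of $N$ within $\frac1{10}$ of $v$. $\square$

At distances of order $\sigma$, the method is governed by a scalar recursion. For $c\in[0,1]$ and $h\in\mathbb R$, put $\bar c=\sqrt{1-c^2}$ and

$$G=c+\zeta,\qquad D=D(\zeta)=1+2c\zeta+\zeta^2,\qquad\varphi(\zeta,\tau)=\frac{G\,(\zeta-\tau/2)\tau-h\zeta}{D}.$$

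The recursion is

$$\zeta_n=\frac{\xi_n+\eta_n}2,\qquad\xi_{n+1}=\varphi(\zeta_n,\xi_n),\qquad\eta_{n+1}=\varphi(\zeta_n,\xi_{n+1}).\tag{2.8}$$

**Lemma 2.5.** *If $|h|\le a\bar c$ and $\xi_0,\eta_0\ge0$, then $D(\zeta_n)\ge\frac9{16}$ for all $n$, and $(\xi_n,\eta_n)\to(0,0)$.*

*Proof.* We use the identities

$$D=G^2+\bar c^2=1+c\zeta+G\zeta=(1+c\zeta)^2+\bar c^2\zeta^2.$$

Primes denote the next iterate. With $Q=\xi\eta/2\le\zeta^2/2$, we have $\xi'=(GQ-h\zeta)/D$. The origin is a fixed point and is excluded below.

If $h\le0$ and $0\le\tau\le2\zeta$, then

$$0\le\varphi(\zeta,\tau)\le\zeta\,\frac{G\zeta/2+|h|}{G\zeta+1}\le\max\{\tfrac12,a\}\,\zeta.$$

This proves the lemma for $h\le0$.

Let $h>0$, and put $k_0=\dfrac h{2(1+c)}$ and $\ell=\frac32k_0$. Then

$$k_0\le\tfrac12,\qquad\ell\le\tfrac34h\le\tfrac34,\qquad c\ell\le\tfrac38h,\qquad c\ell\le\tfrac14.$$

The last bound follows from $h\le\bar c$ and $9c^2(1-c)\le1+c$. This inequality is clear for $c\le\frac13$, and otherwise follows from $c^2(1-c)\le\frac4{27}$.

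For $\zeta\ge-\ell$ we therefore have $\sqrt D\ge1+c\zeta\ge\frac34$. The Cauchy-Schwarz inequality then gives

$$\frac{|GY-h\zeta|}D\le\frac43\sqrt{Y^2+\zeta^2}\qquad(Y\in\mathbb R).\tag{2.9}$$

We show that the orbit stays in the union of the following sets, on each of which $\zeta\ge-\ell$:

$$W_+=\{\xi,\eta\ge0\},\qquad W_-=\{\xi,\eta\le0,\ \zeta\ge-\ell\},$$
$$W_\pm=\{\xi\eta<0,\ \min\{\xi,\eta\}\ge-k_0,\ \zeta\le\tfrac5{12}\}.$$

Let $W_0$ be the part of $W_+$ where $G\zeta\le2h$.

*Step 1: pairs in $W_+$.* Put $g=G\zeta/D\in(0,1)$ and $k=h\zeta/D$. Then $1-g=(1+c\zeta)/D\ge k/\zeta$. Also $k\le k_0$, because $D\ge2(1+c)\zeta$. We have

$$-k\le\xi'\le g\zeta/2-k,$$

so in particular $\xi'\le0$ on $W_0$.

Suppose $\xi'\le0$. Then

$$0\ge\eta'\ge-k-gk\Big(1+\frac k{2\zeta}\Big)\ge-k\Big(1+\frac{g(3-g)}2\Big).$$

Thus $|\zeta'|\le k(1+g(3-g)/4)\le k\min\{\frac32,\frac1{1-g}\}$. The new pair lies in $W_-$, and

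$$|\zeta'|\le\frac{h\zeta}{1+c\zeta}.\tag{2.10}$$

Suppose instead $\xi'>0$. Then $\xi'\le\zeta/2$ and $\frac34\zeta\xi'\le(\zeta-\xi'/2)\xi'\le\zeta^2/2$, so $-k\le\eta'\le\zeta/2$. If $\eta'\ge0$, the new pair lies in $W_+$ and $\zeta'\le\zeta/2$. If $\eta'<0$, then $\frac34G\xi'<h$. Since $G\ge\zeta\ge2\xi'$, this gives $\xi'<\sqrt{2/3}<\frac56$, and the new pair lies in $W_\pm$.

*Step 2: pairs in $W_\pm$.* First let $\zeta\ge0$. For $\tau\in[-\ell,0]\cup[2\zeta,2\zeta+\ell]$,

$$0\ge\varphi(\zeta,\tau)\ge-\frac{G\,(\zeta+\ell/2)\ell+h\zeta}D\ge-\ell.$$

Indeed, the last inequality is equivalent to $\frac{c\ell}2+\zeta\big(\frac\ell2+\frac{4+c}3\big)\le1$, whose left side is at most $\frac18+\frac5{12}(\frac38+\frac53)=\frac{281}{288}$. Taking $\tau=\xi$ and then $\tau=\xi'$ shows that the new pair lies in $W_-$.

Now let $\zeta<0$. Then $r=\max\{|\xi|,|\eta|\}\le k_0$ and $|\zeta|\le r/2$. For $|\tau|\le r$, estimate (2.9) gives

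$$|\varphi(\zeta,\tau)|\le\tfrac43r\sqrt{r^2+\tfrac14}\le0.95\,r.$$

Thus $|\xi'|,|\eta'|\le0.95\,r\le k_0$, and the new pair lies in $W_\pm\cup W_-\cup W_0$.

By Steps 1 and 2, an orbit that never enters $W_-$ tends to the origin.

*Step 3: pairs in $W_-$.* Let $t=-\zeta\in(0,\ell]$, so that $G=c-t$ and $0\le Q\le t^2/2$. Write $\xi'=\theta t$. Since $|GQ|\le t^2/2<ht$, we have $\theta>0$. By (2.9), $\theta\le\frac43\sqrt{1+t^2/4}<\frac32$. With $\chi=\theta(1+\theta/2)<\frac{21}8$,

$$\eta'=\frac{t(h-Gt\chi)}D,\qquad\frac{\zeta'}t=\frac{h+\frac12G\,(Q/t-t\chi)}D.$$

As $Gt\le c\ell\le\frac38h$, we get $\eta'>0$. Note also that $\bar c-ct>0$. We claim that

$$\zeta'\le\frac t{\bar c-ct}\qquad\text{and}\qquad\zeta'\le\frac53t.\tag{2.11}$$

If $G\ge0$, then $\eta'\le\xi'<\frac32t$, and

$$\frac{\zeta'}t\le\frac{\bar c+ct/4}{\bar c^2}\le\frac1{\bar c-ct}.$$

If $G<0$, then $c<t\le3/(4(1+c))$, so $c<\frac12$ and $\bar c>0.85$. Hence $\theta\le h/D\le1/\bar c<\frac65$ and $\chi<2$, which gives $\zeta'/t\le(\bar c+|G|t)/D$. Using $t=|G|+c$, we find

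$$(\bar c+|G|t)(\bar c-ct)\le\bar c^2+\bar c\,(G^2-c^2)\le D.$$

This is the first bound in (2.11). The second follows from $\bar c-ct>0.85-0.25$.

By (2.11), $\zeta'\le5h/(4(1+c))$, so $(c+\zeta')\zeta'\le\frac{25}{16}h$. The new pair therefore lies in $W_0$. By Step 1, the pair after it lies in $W_-$, and (2.10) and (2.11) give

$$|\zeta''|\le\frac h{1/\zeta'+c}\le\frac h{\bar c}\,t\le at.$$

Since $|\xi|,|\eta|\le2|\zeta|$ on $W_+\cup W_-$, the orbit tends to the origin. $\square$

We now transfer Lemma 2.5 to $F$. Put $q=(1+a)/2$.

**Lemma 2.6.** *Assume $(\mathcal H)$ with $\dim N=1$, and let $K'\ge1$. There are $\delta_2,C'>0$, depending only on $K'$ and the data, with the following property. If $0<\sigma\le\delta_2$ and*

$$0\le\langle x_0,v\rangle,\ \langle y_0,v\rangle\le K'\sigma,\qquad\|x_0^\perp\|,\ \|y_0^\perp\|\le\delta_2\sigma,$$

*then TGNWTM is well defined and $s_n\le C'q^ns_0$ for all $n$.*

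*Proof.* Put

$$\rho=\frac\sigma{\|b\|}\in\Big[\frac\sigma L,\frac\sigma{b_0}\Big],\qquad c=\frac{\langle\Sigma v,b\rangle}{\sigma\|b\|}\in[0,1],\qquad h=\frac{\langle F(0),b\rangle}{\sigma^2}.$$

Since $F(0)\perp\Sigma v$, condition $(\mathcal H_4)$ gives $|h|\le\alpha\|b\|\bar c/\sigma^2\le a\bar c$. Substitution in the definitions of $S$ and $\Phi$ gives

$$\|S(\rho\zeta v)v\|^2=\sigma^2D(\zeta),\qquad\Phi(\rho\zeta v,\rho\tau v)=\rho\,\varphi(\zeta,\tau)v.$$

Fix $\Lambda\ge1$. Let $z^N=\rho\zeta v$ and $u^N=\rho\tau v$, where $D(\zeta)\ge\frac14$. Suppose that $\|z\|,\|u\|\le\rho r$ with $r\le\Lambda$, and that $\|z^\perp\|,\|u^\perp\|\le\rho\varepsilon$. If $\sigma$ and $\varepsilon$ are small in terms of $\Lambda$ and the data, Lemma 2.3 applies with $d=\rho r$ and $\kappa=1/(2+2\Lambda/b_0)$. So $F'(z)$ is injective, and

$$\big|\rho^{-1}\langle T_z(u),v\rangle-\varphi(\zeta,\tau)\big|\le C_\Lambda(\varepsilon+\sigma r),\qquad\rho^{-1}\|T_z(u)^\perp\|\le C_\Lambda\sigma r.\tag{2.12}$$

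*A region of contraction.* For $|\zeta|,|\tau|\le r\le\frac12$ we have $D(\zeta)\ge\frac14$ and

$$|\varphi(\zeta,\tau)|\le r\,\frac{a+\frac32r(1+r)}{(1-r)^2}.$$

Fix $q_1=(a+q)/2$ and $r_0\in(0,\frac12]$ such that the right side is at most $q_1r$ for $r\le r_0$. For $\Gamma\ge1$ define the norm

$$|u|_*=\rho^{-1}\max\{|\langle u,v\rangle|,\ \Gamma\|u^\perp\|\}.$$

If $|z|_*,|u|_*\le r\le r_0$, then (2.12) with $\Lambda=1$ gives

$$|T_z(u)|_*\le r\max\{q_1+C_1(1/\Gamma+2\sigma),\ 2\Gamma C_1\sigma\}\le qr,$$

provided that $\Gamma$ is chosen large and then $\sigma$ is small. Thus, on $\mathcal T=\{(x,y):|x|_*,|y|_*\le r_0\}$, each iteration multiplies $\max\{|x|_*,|y|_*\}$ by at most $q$. An orbit starting in $\mathcal T$ satisfies $s_n\le2\Gamma q^ns_0$.

*Entry into $\mathcal T$.* We claim that the following holds for some integer $k$. Every orbit satisfying the hypotheses with $\delta_2=1/k$ reaches $\mathcal T$ within $k$ iterations, and until then it is defined and satisfies $s_n\le k\sigma$.

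Otherwise choose, for each $k$, a problem with the given data and a starting pair for which this fails. Along a subsequence, the numbers $c$, $h$, $\langle x_0,v\rangle/\rho$ and $\langle y_0,v\rangle/\rho$ converge. Their limits satisfy the hypotheses of Lemma 2.5. The corresponding orbit of (2.8) is therefore bounded, has $D\ge\frac9{16}$, and satisfies $|\xi_n|,|\eta_n|<r_0$ for some fixed $n$.

Apply (2.12), with one sufficiently large $\Lambda$, to the first $2n$ substeps in turn. For large $k$ these substeps are defined. Their $v$-components, divided by $\rho$, converge to those of the scalar orbit. Their $N^\perp$-components, divided by $\rho$, tend to zero. So for large $k$ we have $(x_n,y_n)\in\mathcal T$ and $s_0,\dots,s_n\le\Lambda\sigma/b_0$. This contradiction proves the claim.

Take $\delta_2\le1/k$ small enough for the contraction on $\mathcal T$. If $(x_0,y_0)\notin\mathcal T$, then $s_0\ge r_0\sigma/(\Gamma L)$. Up to entry into $\mathcal T$, which takes at most $k$ iterations, we then have $s_n\le(k\Gamma L/r_0)s_0$. Together with the contraction, this proves the lemma. $\square$

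We can now prove the main result.

**Theorem 2.7.** *Suppose that conditions $(\mathcal H)$ hold. There are $\delta>0$ and $C\ge1$, depending only on $R,L,M,\beta_1,b_0,a$, with the following property. If $0\le\sigma\le\delta$ and $(x_0,y_0)\in V(\delta)$, then TGNWTM is well defined and converges to $p$, and*

$$s_n\le C\Big(\frac{1+a}2\Big)^ns_0\qquad(n\ge0).\tag{2.13}$$

*With $\lambda$ as in (2.4),*

$$C^{-1}\lambda^ns_0\le\|x_n-p\|\le s_n\le C\lambda^ns_0\qquad\text{whenever }\lambda^ns_0\ge C\sigma.\tag{2.14}$$

*If $\sigma=0$, then $\lambda^{-n}(x_n-p)$ converges to a nonzero vector of $\ker F'(p)$. If $\alpha=0<\sigma$, the R-order of convergence is at least $1+\sqrt2$.*

*Proof.* Take $K$, $\delta_0$ and $n_0$ from Lemma 2.4, and let $\delta\le\delta_0$. By (2.5), $t_n/2\le\|x_n\|\le s_n\le2t_n$ for $n\le n_0$. Moreover, $t_n$ is comparable to $\lambda^ns_0$ for all $n$. Since $\lambda<q$, this proves (2.13) for $n\le n_0$.

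For large $C$, the inequality $\lambda^ns_0\ge C\sigma$ implies $t_n\ge K\sigma$, and hence $n<n_0$. This proves (2.14). If $\sigma=0$, then $n_0=\infty$ and $N=\ker F'(p)$, and the assertion on the limit follows from Lemma 2.4.

Let $\sigma>0$, so that $\dim N=1$ and $t_{n_0}<K\sigma$. By (2.5), the $v$-components of $x_{n_0}$ and $y_{n_0}$ lie in $[0,2K\sigma]$, and their $N^\perp$-components are $O(\delta K\sigma)$. For small $\delta$, Lemma 2.6 with $K'=2K$ applies to this pair. It gives $s_n\le C'q^{n-n_0}s_{n_0}$ for $n\ge n_0$, which completes the proof of (2.13).

Finally, let $\alpha=0<\sigma$, and put $X_n=\|x_n\|$ and $Y_n=\|y_n\|$. We have $z_n-x_n/2=y_n/2$. So (2.3) gives, for large $n$ and a constant $A$ that may depend on $\sigma$,

$$X_{n+1}\le AX_n(Y_n+s_n^2),\qquad Y_{n+1}\le AX_{n+1}(s_n+X_{n+1}).$$

Since $s_n\to0$, eventually $Y_{n+1}\le X_{n+1}\le X_n$. Hence, for large $n$,

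$$X_{n+1}\le A(2A+1)X_n^2X_{n-1}.$$

As in [1, Remark 6], this gives R-order at least $1+\sqrt2$, the positive root of $x^2=2x+1$. $\square$

Under a residual condition of the usual form, $\sigma$ need not be small.

**Corollary 2.8.** *Assume $(\mathcal H_1)$–$(\mathcal H_3)$. Suppose that either $\alpha=0$, or $F'(p)$ is injective and $\alpha\beta^2L\le a$. There is $\delta'>0$, depending only on the data, such that TGNWTM is well defined and (2.13) holds for all $(x_0,y_0)\in V(\delta')$, whatever the value of $\sigma$.*

*Proof.* Condition $(\mathcal H_4)$ holds: this is clear if $\alpha=0$, and otherwise follows from $\|b\|\le L$ and $\beta\ge1/\sigma$. So Theorem 2.7 covers $\sigma\le\delta$.

If $\sigma>\delta$, then $F'(p)$ is injective and $\beta\le\beta_2:=\max\{\beta_1,1/\delta\}$. Definition 1 holds with $\omega(s)=Ls+Ms^2$, and

$$\gamma_0(s)\le\frac{2\beta_2\omega(s)+a(1+Ms/L)}{1-\beta_2\omega(s)}\le q$$

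for all $s$ below a positive constant that depends only on the data. Apply Proposition 2.2. $\square$

The set $V(\delta)$ may be narrow, but about half of all pairs enter it in three iterations.

**Theorem 2.9.** *Suppose that conditions $(\mathcal H)$ hold with $\dim N=1$. For each $\varepsilon>0$ there is $\delta_\varepsilon>0$, depending only on $\varepsilon,i,j$ and the data, with the following property. If $0<r\le\delta_\varepsilon$ and $\sigma\le\delta_\varepsilon r$, then the pairs from which TGNWTM is well defined and converges to $p$ occupy at least the fraction $\frac12-\varepsilon$ of the volume of $U(p,r)\times U(p,r)$. If $\sigma=0$, they occupy at least the fraction $1-\varepsilon$.*

*Proof.* Suppose that one of the two assertions fails. Then it fails along a sequence of problems, indexed by $k$, with $r_k\to0$ and $\sigma_k/r_k\to0$. By (2.2), $\alpha_k/r_k^2\to0$. Passing to a subsequence, we may assume that $v_k\to v$ and $\Pi_kB_k\to B_*$, where $\|B_*[v,v]\|\ge b_0$.

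When $B_*[z,v]\ne0$, put

$$\psi(z,u)=\frac{\langle B_*[z,v],\,B_*[z-u/2,u]\rangle}{\|B_*[z,v]\|^2}.$$

Suppose that $z^{(k)}/r_k\to z$ and $u^{(k)}/r_k\to u$, with $B_*[z,v]\neq0$. Then $S(z^{(k)})v_k/r_k\to B_*[z,v]$. Lemma 2.3 shows that the substep for the $k$-th problem is defined for large $k$, and that

$$T_{z^{(k)}}(u^{(k)})/r_k\to\psi(z,u)v.\tag{2.15}$$

For $(x,y)\in U(0,1)^2$, let $z=(x+y)/2$, $\xi_1=\psi(z,x)$ and $\eta_1=\psi(z,\xi_1v)$. Both $\xi_1$ and $\eta_1$ are odd rational functions of $(x,y)$. Their values at $(v,v)$ are $\frac12$ and $\frac38$. Hence, outside a null set,

$$B_*[z,v]\ne0\qquad\text{and}\qquad\xi_1\eta_1(\xi_1+\eta_1)\ne0.$$

Since $\psi(\zeta v,\tau v)=(\zeta-\tau/2)\tau/\zeta$, the next limit iterates are given by

$$\xi_{n+1}=\frac{\xi_n\eta_n}{\xi_n+\eta_n},\qquad\frac{\eta_{n+1}}{\xi_{n+1}}=1-\frac{\xi_n\eta_n}{(\xi_n+\eta_n)^2}\ge\frac34.$$

Thus $\xi_2,\eta_2,\xi_3,\eta_3$ are nonzero and have the same sign, and $\eta_3/\xi_3\in[\frac34,1)$. As $\xi_2$ is odd, this sign is positive on exactly half of $U(0,1)^2$, by volume.

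Fix such a pair $(x,y)$ and start the $k$-th problem at $(r_kx,r_ky)$. By (2.15), $(x_3,y_3)/r_k\to(\xi_3v,\eta_3v)$. Since $2\xi_3/(\xi_3+\eta_3)\in(1,\frac87]$, we have $(x_3,y_3)\in V(\delta)$ for large $k$, and Theorem 2.7 gives convergence to $p$.

If all $\sigma_k=0$, then $-v_k$ also satisfies $(\mathcal H_3)$, so the negative sign is covered too. In both cases Fatou's lemma contradicts the choice of the sequence. $\square$

## 3. SPECIAL CASES AND APPLICATIONS

**Remark 3.1.** Let $\tilde L\ge L_0$ and $\tilde M$ be the positive non-decreasing Lipschitz averages for $F'$ and $F''$ used in [1]. The radius $R^*$ of [1, Theorem 2.5] is a positive solution of

$$\frac\beta8\int_0^t\tilde M(u)(t-u)^2du+\beta t\Big(\int_0^{3t/2}\tilde L(u)\,du+\omega(t)\Big)+\sqrt2\,\alpha\beta^2\omega(t)=t.\tag{3.1}$$

(a) Monotonicity gives $\int_0^{3t/2}\tilde L\ge\frac32\omega(t)$, and convexity gives $\int_0^t\omega\le\frac12t\omega(t)$. Hence, at $t=R^*$,

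$$2\beta t\omega(t)+\beta\int_0^t\omega(u)\,du+\alpha\beta^2\omega(t)<t.$$

So $\beta\omega(R^*)<1$ and $\gamma_0(R^*)<1$. Proposition 2.2 therefore covers the ball of [1] without using $\tilde L$ or $\tilde M$.

(b) Since $\omega(t)\ge\|F''(p)\|t$, equation (3.1) forces

$$\tfrac52\beta\|F''(p)\|R^*<1,\qquad\sqrt2\,\alpha\beta^2\|F''(p)\|<1.$$

The condition on $F''$ in [1] implies $(\mathcal H_1)$. Let $N$ be spanned by a right singular vector for the smallest singular value $\sigma=1/\beta$. Then every problem covered by [1] that has $b\ne0$ satisfies the hypotheses of Corollary 2.8, with $L=\|F''(p)\|$ and $a=1/\sqrt2$. The radius $R^*$ is less than $2\sigma/(5\|b\|)$, whereas the size of $V(\delta')$ does not depend on $\sigma$.

**Example 3.2.** For $0\le\sigma\le1$, define on $\bar U(0,1)\subset\mathbb R^3$

$$F(x,y,z)=\Big(e^x-1-(1-\sigma)x,\ \tfrac{e-1}2y^2+y,\ z\Big)^T,\qquad p=0.$$

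For $\sigma=1$ this is the example of [1], where the reported radius is $0.2263$. Proposition 2.2, with $L_0=e-1$, gives every radius below $2/(5(e-1))=0.2327\ldots$.

For $0<\sigma\le1$, Remark 3.1(b) shows that $R^*<0.233\,\sigma$. For $\sigma=0$, the theorem of [1] does not apply. On the other hand, $(\mathcal H)$ holds with $v=b=(1,0,0)^T$, $\beta_1=b_0=1$, $a=0$, and with $L,M$ independent of $\sigma$. By Corollary 2.8, one fixed set $V(\delta')$ of starting pairs serves for all $\sigma\in[0,1]$.

**Example 3.3** (the fraction $\frac12$ is sharp). Let $F(x)=\sigma x+x^2/2$ on $\mathbb R$, with $\sigma>0$ and $p=0$. The reflection $x\mapsto-2\sigma-x$ leaves $F$ invariant, so it commutes with (1.2). It also exchanges the two zeros of $F$. The pairs that converge to $0$ therefore occupy at most half of the square $(-r-2\sigma,r)^2$. Their proportion in $U(0,r)^2$ is at most $\frac12(1+\sigma/r)^2$.

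**Example 3.4** (the residual threshold is sharp). Let $F(x)=(\sigma x,\ \alpha+x^2/2)^T$ with $\sigma,\alpha>0$. Then $p=0$ is the unique global minimizer, and $\|b\|=1$. In the variable $x/\sigma$, method (1.2) is exactly (2.8) with $c=0$ and $h=\alpha/\sigma^2$. Near the origin,

$$\zeta_{n+1}=\zeta_n\big(-h+O(\xi_n^2+\eta_n^2)\big).$$

If $h>1$, an orbit can converge to $0$ only if some $\zeta_n$ vanishes. Each $\zeta_n$ is a rational function of the starting pair, and the same formula shows that it is not identically zero. So the successful pairs form a null set. Hence the convergence assertions of Theorems 2.7 and 2.9 fail for every $a>1$. We do not settle the case $a=1$.

**Example 3.5** (two small nonzero singular values). Let

$$F(x,y)=(\sigma x+x^2/2,\ \sigma y+y^2/2)^T,\qquad\sigma>0,\quad p=0,\quad N=\mathbb R^2,\quad v=(1,-1)^T/\sqrt2.$$

All of $(\mathcal H)$ holds, with data independent of $\sigma$, except the alternative "$\dim N=1$ or $\sigma=0$". The iteration decouples. Start at $x_0=y_0=tv$ with $t>2\sqrt2\,\sigma$. By Lemma 2.5 with $c=1$ and $h=0$, and by the reflection of Example 3.3, the iterates converge to $(0,-2\sigma)\ne p$. So this alternative cannot be omitted from Theorem 2.7.
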